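# An optimal trade-off between the size and the number of scalarized problems in multiobjective programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

General scalarizing methods are usually built by adding parameters and auxiliary variables to simpler ones. This paper determines how much such additions can save when all $N$ nondominated points are to be generated. We assume a fixed number $p\ge4$ of integer-valued objectives and a feasible set that is accessible only through a single-objective solver. Put $h=\lfloor p/2\rfloor$. For semialgebraic scalarized problems with $d\ge p^2$ real parameters and a convex formulation with $b$ integer variables, the optimal worst-case number of solver calls is
$$\Theta\big(N+N^h/\min\{d^h,2^b\}\big).$$
The optimal total number of parameters over all calls is $\Theta(N^{2-1/h})$. Both orders are attained by a deterministic method that adds a limited number of cuts to the slack form of the combined scalarized problem. The lower bounds hold even for randomized methods that generate only half of the points. We also give a lower bound for each order type of nondominated sets in general position, and one for subproblems that couple several feasible solutions.

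**Keywords:** Multiple objective programming, Scalarization method, Nondominated set, Local upper bounds, Oracle complexity.

## 1 Introduction

The nondominated set of a multiobjective optimization problem (MOP) is commonly generated by passing a sequence of scalarized problems to a single-objective solver. Much work has therefore gone into the design of these problems [7]. Ehrgott and Ruzika [8] enriched the $\epsilon$-constraint method with slack and surplus variables. Rastegar and Khorram [16] gave a combined formulation with $4p$ parameters, which contains the weighted sum, $\epsilon$-constraint, Benson, hybrid and elastic constraint methods. This leads to two questions. Can a more general formulation generate the nondominated set with fewer subproblems? How much is gained by each further parameter?

For a discrete MOP with $N$ nondominated points, two extreme approaches are known. Klein and Hannan [11] and Sylva and Crema [17] exclude every known point by a disjunction. This takes $N+1$ subproblems, but their size grows to order $N$. Box decomposition methods use subproblems of constant size. For three objectives, Dächert and Klamroth [4] showed that linearly many suffice. In general, the bound is $O(N^h)$ with $h=\lfloor p/2\rfloor$; see Klamroth et al. [10], who build on [1, 9]. Boxes with an added disjunction have been used for three objectives by Boland et al. [2].

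The number of boxes can indeed be of order $N^h$, and Ehlers [6] proved a corresponding lower bound for an oracle that tests one box at a time. These facts do not restrict other scalarizations, which may dispose of many boxes in one call. To our knowledge, neither a lower bound for general scalarizations nor the worst-case behavior between the two extremes has been established.

We settle both matters for fixed $p\ge4$, integer-valued objectives, and methods that learn about the feasible set only from the solver. We first show that $N+O((1+N/t)^h)$ subproblems with $O(t)$ disjunctions each are enough. In particular, $O(N)$ subproblems of size $O(N^{1-1/h})$ suffice. For four or five objectives the total size is $O(N^{3/2})$, whereas both classical approaches give order $N^2$. We then prove matching lower bounds for all semialgebraic scalarizations, without any convexity or monotonicity assumption, and we determine the effect of auxiliary integer variables as well.

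Our upper bound uses the sampling technique of Clarkson and Shor [3]. It is related to shallow cuttings [13] and shallow packings [5], which concern point sets known in advance. The lower bounds use sign-pattern counting [15, 19], the midpoint argument of Lubin et al. [12], and the coding lemma of Paturi et al. [14].

The paper is organized as follows. Section 2 contains the definitions. Section 3 introduces the scalarized problem with cuts, and Section 4 analyzes a method based on it. Section 5 proves the lower bounds. Section 6 treats subproblems with several copies of the feasible set, and Section 7 concludes.

## 2 Preliminaries and basic definitions

We consider the MOP
$$\min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. }x\in X,\tag{2.1}$$
where $p\ge2$, $X\neq\emptyset$, and
$$Y=f(X)\subseteq G=\{0,1,\dots,D\}^p$$
for a known integer $D$. We write $z\le y$ if $z_i\le y_i$ for all $i$, and $z<y$ if $z_i<y_i$ for all $i$. A point $y\in Y$ is *nondominated* if no other $z\in Y$ satisfies $z\le y$. The nondominated set is $Y_N$, and $N=|Y_N|$. Throughout, $h=\lfloor p/2\rfloor$. Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ depend only on $p$.

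**Definition 2.1.** Let $R\subset\mathbb R^p$ be finite. A vector $v\in(\mathbb R\cup\{\infty\})^p$ is a *local upper bound* of $R$ if

1. no $z\in R$ satisfies $z<v$;
2. for each $k$ with $v_k<\infty$ there is a *blocker*, that is, a point $z\in R$ with $z_k=v_k$ and $z_l<v_l$ for all $l\ne k$.

The set of local upper bounds is denoted by $\mathcal U(R)$.

If $u$ satisfies condition 1, then raising its coordinates one at a time, as far as that condition permits, gives some $v\in\mathcal U(R)$ with $v\ge u$. It follows that
$$\text{no }z\in R\text{ satisfies }z\le y\iff y<v\text{ for some }v\in\mathcal U(R).\tag{2.2}$$

**Theorem 2.2** ([1, 9]; see also [10]). *For every finite $R\subset\mathbb Z^p$, $|\mathcal U(R)|=O((1+|R|)^h)$.*

This bound is usually stated for points without equal coordinates. Ties do no harm: after a perturbation of all coordinates by less than $1/4$, each $v\in\mathcal U(R)$ yields a local upper bound between $v-\frac12\mathbf 1$ and $v+\frac14\mathbf 1$.

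After minimization over its auxiliary variables, a scalarized problem takes the form $\min_{x\in X}\varphi(f(x))$. Here $\varphi$ has values in $\mathbb R\cup\{\infty\}$, and $\infty$ marks a violated constraint.

**Definition 2.3.** A *solver* answers a call $\varphi$ with a minimizer of finite value, or reports that none exists. A *method* chooses calls adaptively, possibly at random, and obtains information about $X$ only from the answers. It *generates* the points that the solver returns. Its guarantees must hold for every solver, that is, however ties are broken.

All our lower bounds use $X=Y$ and $f(x)=x$. They therefore also cover subproblems that depend directly on $x$.

**Definition 2.4.** A family $\Phi$ of functions $\varphi:\mathbb Z^p\to\mathbb R\cup\{\infty\}$ has *dimension at most $d$* if there is a constant $C$ with the following property. For each finite nonempty $G'\subset\mathbb Z^p$, there are at most $C|G'|^d$ distinct *sublevel sets*
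$$\{y\in G':\varphi(y)<a\},\qquad \varphi\in\Phi,\ a\in\mathbb R\cup\{\infty\}.$$

**Lemma 2.5.** *A semialgebraic formulation with $d-1$ real parameters and any finite number of real or binary auxiliary variables defines a family of dimension at most $d$. So does a finite collection of such formulations.*

**Proof.** Let $\theta$ be the parameter vector. By quantifier elimination, the condition $\varphi_\theta(y)<a$ is decided by the signs of finitely many polynomials in $(y,\theta,a)$. Substituting the points of $G'$ gives a constant multiple of $|G'|$ polynomials of bounded degree in the $d$ variables $(\theta,a)$. For fixed degree and $d$, a list of $m$ polynomials has at most a constant times $m^d$ sign patterns [15, 19]. A finite union changes only the constant. $\square$

**Definition 2.6.** The *number of integer variables* $b(\varphi)$ is the least $b$ such that
$$\varphi(y)=\inf\{\psi(y,\omega,\delta):\omega\in\mathbb R^q,\ \delta\in\mathbb Z^b\}\qquad(y\in G)$$
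for some $q$ and some convex function $\psi$ with values in $\mathbb R\cup\{\infty\}$. Integer variables inside $X$ are not counted.

**Remark 2.7.** For $0\le\gamma\le\mu$, the combined problem (3.1) of [16] corresponds to
$$\varphi(y)=\sum_{i=1}^p\Big(\lambda_iy_i+\max\{\gamma_i(y_i-\alpha_i),\ \mu_i(y_i-\alpha_i)\}\Big).$$
This family has dimension at most $4p+1$, and $b(\varphi)=0$.

## 3 A combined scalarized problem with cuts

Fix $\lambda,\gamma\ge0$ with $\lambda+\gamma>0$. For $\alpha\in G$ and $Q\subseteq G$, consider the single-objective problem (SOP)
$$
\begin{aligned}
\min\ &\sum_{i=1}^p\lambda_if_i(x)-\sum_{i=1}^p\gamma_is_i\\
\text{s.t. }&f_i(x)+s_i\le\alpha_i, &&1\le i\le p,\\
&f_i(x)\le z_i-1+(D+1)(1-\delta_{zi}), &&z\in Q,\ 1\le i\le p,\\
&\textstyle\sum_{i=1}^p\delta_{zi}\ge1, &&z\in Q,\\
&x\in X,\quad s\ge0,\quad \delta_{zi}\in\{0,1\}.
\end{aligned}\tag{3.1}
$$
The constraints belonging to a point $z\in Q$ form a *cut*. They exclude exactly the outcomes $y\ge z$. Table 1 lists some special cases.

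*Table 1: Special cases of SOP (3.1).*

| Parameters | Resulting problem |
|---|---|
| $Q=\emptyset$, $\alpha=(D,\dots,D)$ | Weighted sum |
| $Q=\emptyset$ | Problem (4.1) of [16], including the hybrid and Benson problems |
| $Q$ contains all known points, $\alpha=(D,\dots,D)$ | The subproblem of [17] |

**Lemma 3.1.**

(i) *If $x$ is optimal for SOP (3.1), then $f(x)\in Y_N$.*

(ii) *The problems (3.1) with at most $r$ cuts form a family of dimension at most $p(r+1)+1$.*

(iii) *SOP (3.1) has $b(\varphi)\le\lceil\log_2|\mathcal U(Q)|\rceil$.*

**Proof.** We may take $s=\alpha-f(x)$. Up to a constant, the problem then minimizes $\sum_i(\lambda_i+\gamma_i)y_i$ over $Y\cap\Omega$, where
$$\Omega=\{y\le\alpha:\text{no }z\in Q\text{ satisfies }z\le y\}.$$
The set $\Omega$ is closed downward and the weights are positive, which gives (i). The set $\Omega$ is specified by $p(|Q|+1)$ numbers, so Lemma 2.5 gives (ii).

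For (iii), we use a logarithmic encoding as in [18]. By (2.2), the integer points of $\Omega$ are those lying below one of the vectors $\alpha^v=\min\{\alpha,v-\mathbf 1\}$, $v\in\mathcal U(Q)$. Assign distinct codes $\kappa_v\in\{0,1\}^b$ to these vectors and impose
$$y\le\sum_v\pi_v\alpha^v,\qquad \sum_v\pi_v=1,\qquad\pi\ge0,\qquad\sum_v\pi_v\kappa_v\in\mathbb Z^b.$$
The codes are distinct vertices of a cube, so the last condition forces $\pi$ to be a unit vector. $\square$

## 4 A method with a limited number of cuts

Let $t\ge1$ be an integer. The method keeps a set $K$ of known points and a list $\mathcal C$ of vectors $u$ whose boxes $\{y:y<u\}$ have been *closed*. Both are initially empty. Each iteration takes an unexplored point and enlarges its box in one coordinate after another, stopping each time at the $t$-th known point met.

**Algorithm 4.1.**

1. Choose $y\in G$ such that no $z\in K$ satisfies $z\le y$ and no $u\in\mathcal C$ satisfies $y<u$. If there is no such point, stop.
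2. For $k=1,\dots,p$, put
$$E_k=\{z\in K:\ z_l<u_l\ (l<k),\quad z_k>y_k,\quad z_l\le y_l\ (l>k)\}.$$
If $|E_k|<t$, set $L_k=E_k$ and $u_k=\infty$. Otherwise let $L_k$ consist of $t$ points of $E_k$ with the smallest $k$-th coordinates, and set $u_k=\max_{z\in L_k}z_k$.
3. Solve SOP (3.1) with $\alpha_k=\min\{u_k-1,D\}$ and $Q=\{z\in K:z<u\}$. If it is feasible, add the optimal outcome to $K$. Otherwise add $u$ to $\mathcal C$. Return to Step 1.

By (2.2), Step 1 need only inspect the points $\min\{v-\mathbf 1,D\mathbf 1\}$ with $v\in\mathcal U(K)$. For fixed $p$, the work between calls is therefore polynomial in $|K|+|\mathcal C|$.

**Lemma 4.2.** *In every iteration the following statements hold.*

(i) *We have $y<u$, and the sets $L_1,\dots,L_p$ are pairwise disjoint.*

(ii) *Each $z\in L_k$ satisfies $y_k<z_k\le u_k$ and $z_l<u_l$ for $l\ne k$.*

(iii) *We have $Q\subseteq L_1\cup\dots\cup L_p$ and $|Q|\le p(t-1)$.*

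(iv) *A feasible call returns a new nondominated point. If the call is infeasible, every $z\in Y_N$ with $z<u$ belongs to $Q$.*

**Proof.** For $z\in E_k$, the index $k$ is the largest one with $z_k>y_k$. This gives disjointness. The rest of (i) and (ii) follows from Step 2.

Let $z\in Q$. Since $z\not\le y$, there is a largest $k$ with $z_k>y_k$. Then $z\in E_k$ and $z_k<u_k$. At most $t-1$ points have these two properties, and they all lie in $L_k$. This proves (iii).

A feasible call returns a point below $u$ and outside $Q$. It is therefore new, and it is nondominated by Lemma 3.1. If the call is infeasible, each $z\in Y_N$ with $z<u$ satisfies $z'\le z$ for some $z'\in Q$, and hence $z=z'$. $\square$

It remains to count the infeasible calls. The points arrive in an order that the method does not control, but the next bound holds for every order. Randomness is used only in its proof.

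**Theorem 4.3.** *Consider any moment in a run of Algorithm 4.1, and let $F$ be the number of boxes closed so far. Let $R$ contain each point of the current set $K$ independently with probability $1/(2t)$. Then*
$$F\le(8e)^p\,\mathbb E|\mathcal U(R)|.$$

**Proof.** Let $u^1,\dots,u^F$ be the closed boxes in order of closing, with associated points $y^j$ and sets $L^j_k$. By Lemma 4.2, every point of the current $K$ below $u^j$ lies in $\bigcup_kL^j_k$. By Step 1,
$$\text{for all }i<j\text{ there is }k\text{ with }y^j_k\ge u^i_k.\tag{4.1}$$

Let $T$ contain each point of $K$ independently with probability $1/t$. Call $j$ *good* if $|T\cap L^j_k|=1$ whenever $u^j_k<\infty$, and $T\cap L_k^j=\emptyset$ whenever $u^j_k=\infty$. These $p$ conditions are independent. Each has probability at least $(1-1/t)^{t-1}\ge1/e$, where the left side is read as $1$ for $t=1$. Thus the expected number of good indices is at least $e^{-p}F$.

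Fix $T$. For a good $j$, put $T_j=\{z\in T:z<u^j\}$, so that $|T_j|\le p$. Choose $v^j\in\mathcal U(T\setminus T_j)$ with $v^j\ge u^j$. Then
$$T_j=\{z\in T:z<v^j\},$$
so $v^j$ determines $T_j$. Put $I_j=\{k:v^j_k=u^j_k\}$.

If $k\notin I_j$, then $u^j_k<v^j_k$. In particular $u^j_k$ is finite, so $T$ contains a point $z\in L^j_k$. Lemma 4.2(ii) gives $z<v^j$. Hence
$$k\notin I_j\ \Longrightarrow\ z_k>y^j_k\text{ for some }z\in T_j.\tag{4.2}$$

We claim that $j\mapsto(v^j,I_j)$ is injective on the good indices. Suppose that $i<j$ have the same image, and take $k$ from (4.1). There are two cases.

*Case 1:* $k\in I_j$. Then $u^i_k=v^i_k=v^j_k=u^j_k>y^j_k$, contrary to (4.1).

*Case 2:* $k\notin I_j$. By (4.2), some $z\in T_j=T_i$ has $z_k>y^j_k\ge u^i_k$. This contradicts $z<u^i$.

Consequently, at most $2^p$ good indices share a vector $v^j$.

Now obtain $R$ by keeping each point of $T$ independently with probability $1/2$. For a good $j$, choose one blocker in $T\setminus T_j$ for each finite coordinate of $v^j$. With probability at least $4^{-p}$, these blockers are kept and all points of $T_j$ are discarded. In that event $v^j\in\mathcal U(R)$. Therefore $\mathbb E|\mathcal U(R)|\ge4^{-p}2^{-p}e^{-p}F$. $\square$

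**Theorem 4.4.**

(i) *Algorithm 4.1 generates $Y_N$ with $N+O((1+N/t)^h)$ calls. Each call has at most $p(t-1)$ cuts, belongs to a family of dimension at most $p^2t$, and satisfies $2^{b(\varphi)}=O(t^h)$.*

(ii) *Without knowing $N$, one can vary $t$ so that there are $O(N)$ calls with $O(N^{1-1/h})$ cuts each.*

**Proof.** (i) The variable $|R|$ is binomial with mean at most $N/(2t)$, so $\mathbb E(1+|R|)^h=O((1+N/t)^h)$. Theorems 2.2 and 4.3 bound the infeasible calls, and there are at most $N$ feasible ones. Hence the algorithm stops.

At that moment, each $z\in Y_N$ lies above a point of $K$ or in a closed box. In both cases $z\in K$. The statements about single calls follow from Lemmas 3.1 and 4.2 and Theorem 2.2.

(ii) Let $M$ be the least power of two exceeding $|K|$, and use $t=\lceil M^{1-1/h}\rceil$. The proof of Theorem 4.3 applies to the boxes closed while $M$ is unchanged. There are $O((1+M/t)^h)=O(M)$ of them. Summing over the powers of two $M\le2N$ proves the claim. $\square$

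**Remark 4.5.** For $t=1$ there are no cuts, $b(\varphi)=0$, and the closed boxes are distinct elements of $\mathcal U(Y_N)$. This recovers the bound $N+|\mathcal U(Y_N)|$ of [10]. For $t>N$ every box is all of $G$, and we recover the $N+1$ calls of [17].

## 5 Lower bounds for general scalarized problems

Given an outcome set $Y^0$, we say that a call $\varphi$ *exposes* the points of
$$S=\{y\in G:\varphi(y)<\min\varphi(Y^0)\}.$$
This is a sublevel set disjoint from $Y^0$. Adding unexposed points to $Y^0$ leaves every correct answer to the call correct.

### 5.1 The worst case

We allow calls of different sizes. Let $\Phi_1,\Phi_2,\dots$ be families of functions, and suppose that the $j$-th call $\varphi_j$ belongs to $\Phi_{d_j}$. Put $b_j=b(\varphi_j)$. We assume that
$$\Phi_d\text{ has at most }|G|^{3d}\text{ sublevel sets on }G\quad\text{for }1\le d\le N.\tag{5.1}$$

If each $\Phi_d$ has dimension at most $d$, then (5.1) holds for all sufficiently large $D$. It also holds for every $D\ge1$ if each member of $\Phi_d$ is specified, in any fixed encoding, by $d$ points of $G$. Indeed, there are then at most $|G|^d(|G|+1)$ sublevel sets. SOP (3.1) is specified by $|Q|+1$ points.

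**Theorem 5.1.** *For each $p\ge4$ there is $c_p>0$ with the following property. Let $N\ge256h^2$ and $D\ge N^5$, and assume (5.1). Suppose that, on every problem with $Y\subseteq G$ and $N$ nondominated points, a method generates at least $N/2$ of them with probability at least $1/2$. Then there are such a problem and a solver for which, with probability at least $1/3$,*
$$\sum_j\min\{d_j^{\,h},\ 2^{b_j},\ N^{h-1}\}\ \ge\ c_pN^h.\tag{5.2}$$

**Proof.** We first construct the problems, then bound the effect of one call, and finally count the calls.

*Step 1: the problems.* Put $n=\lfloor N/(8h)\rfloor$ and $L=\lfloor D/N\rfloor$. The assumptions give
$$n\ge\frac N{16h},\qquad n^h\ge N,\qquad h(n+1)\le\frac N4,\qquad L\ge N^4,\qquad L^2\ge D+1.$$
Group the first $2h$ coordinates into $h$ blocks of two. If $p$ is odd, the last coordinate of every point below is zero. For $a\in\{0,\dots,D\}^h$, define
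$$c(a)=(a_1,D-a_1,\dots,a_h,D-a_h).$$
These points are pairwise incomparable.

For each block $k$ and each $1\le i\le n$, choose a *hole*
$$a^k_i\in\{2(i-1)L+2,\ 2(i-1)L+4,\ \dots,\ 2iL\}.$$
All holes lie strictly between $0$ and $D$. Call $c(a)$ a *cell* if every $a_k$ is a hole of block $k$. There are $n^h$ cells.

Set $a^k_0=-1$ and $a^k_{n+1}=D+1$. For $0\le i\le n$, the *guard* $g^k_i$ has the entries
$$(a^k_i+1,\ D+1-a^k_{i+1})$$
in block $k$ and zeros elsewhere. The guards are pairwise incomparable, and
$$g^k_i\le c(a)\iff a^k_i<a_k<a^k_{i+1}.$$
Since $h\ge2$, no point $c(a)$ lies below a guard.

Let $Y^0$ consist of the guards and all points $c(a)$ that are not cells. For any set $H$ of $m=N-h(n+1)$ cells, the nondominated points of $Y^0\cup H$ are exactly the guards and the points of $H$. There are $N$ of them.

*Step 2: one call exposes few cells.* Choose the holes independently and uniformly from the sets above. For $S\subseteq G$, put
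$$P(S)=\{(k,a_k):c(a)\in S,\ 1\le k\le h\}.$$
If $S\cap Y^0=\emptyset$, then every pair in $P(S)$ names a hole. For fixed $S$, this has probability at most $L^{-|P(S)|}$.

Consider the event that, for some $d\le N$, a sublevel set $S$ of $\Phi_d$ misses $Y^0$ and has $|P(S)|\ge7pd$. Since $|G|\le L^{2p}$, its probability is at most
$$\sum_{d\ge1}|G|^{3d}L^{-7pd}\le\sum_{d\ge1}L^{-pd}<\frac12.$$
The probability that some hole is the midpoint of two other holes of its block is at most $hn^3/L<1/2$. Fix the holes so that neither event occurs.

Let $e_j$ be the number of cells exposed by $\varphi_j$ relative to $Y^0$. If $d_j\le N$, our choice gives $e_j\le(7pd_j)^h$. For $d_j>N$ this inequality is trivial.

We also have $e_j\le2^{b_j}$. Otherwise, take a convex formulation $\psi$ of $\varphi_j$, and choose for each exposed cell auxiliary variables giving a value below $\min\varphi_j(Y^0)$. Two cells $c(a)$ and $c(a')$ then have integer vectors that agree modulo $2$. Averaging the two solutions shows that $c((a+a')/2)$ is exposed. This point is integral because the holes are even. In a block where $a$ and $a'$ differ, its position is not a hole. It therefore belongs to $Y^0$, a contradiction. Thus
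$$e_j\le\min\{(7pd_j)^h,\ 2^{b_j}\}.\tag{5.3}$$

*Step 3: counting calls.* Choose $H$ uniformly among the sets of $m$ cells. The solver examines the exposed cells in increasing order of $\varphi_j$, breaking ties in a fixed way. It returns the first one that belongs to $H$. If there is none, it gives a fixed correct answer for $Y^0$. This is a correct solver for $Y^0\cup H$.

Fix the random choices of the method. When a cell is examined for the first time, write $1$ if it belongs to $H$ and $0$ otherwise. Append the symbols of the cells that are never examined, in a fixed order. The cell belonging to each symbol is determined by the preceding symbols. Hence the word determines $H$, and it is uniformly distributed among the words of length $n^h$ with $m$ ones.

Cut the word after each $1$, and let $\ell_1,\dots,\ell_m$ be the lengths of the resulting segments, ignoring trailing zeros. These lengths are identically distributed. For $\tau=n^h/(100N)$,
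$$\Pr(\ell_i\le\tau)=\Pr(\ell_1\le\tau)\le\frac{\tau m}{n^h}\le\frac1{100}.$$
Let $r=\lceil N/4\rceil\le m$. By Markov's inequality, with probability at least $49/50$, at least $r/2$ of the first $r$ segments are longer than $\tau$.

There are at most $N/4$ guards. A successful run therefore returns at least $r$ points of $H$, and so writes the first $r$ segments. Call $j$ writes at most $e_j$ symbols. They all lie in one segment, since the solver stops at the first point of $H$. Thus the calls that write segment $i$ contribute at least $\min\{\ell_i,\tau\}$ to $\sum_j\min\{e_j,\tau\}$. With probability at least $1/2-1/50>1/3$, we obtain
$$\sum_j\min\{e_j,\tau\}\ge\frac{r\tau}2\ge\frac{n^h}{800}.$$
By averaging, the same probability bound holds for some fixed $H$. Now (5.3), $\tau\le N^{h-1}$ and $n\ge N/(16h)$ give (5.2). $\square$

Combining the two bounds gives the main result. The worst case below includes the choice of $D$, and randomized methods are measured by their expected cost.

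**Theorem 5.2.** *Let $p\ge4$ and $N\ge256h^2$, and consider methods that generate $Y_N$.*

(i) *Let $d\ge p^2$ and $b\ge0$. Among methods whose calls belong to a family of dimension at most $d$ and satisfy $b(\varphi)\le b$, the optimal worst-case number of calls is*
$$\Theta\left(N+\frac{N^h}{\min\{d^h,2^b\}}\right).$$

(ii) *Among methods that use families $\Phi_1,\Phi_2,\dots$ with $\Phi_d$ of dimension at most $d$, the optimal worst-case value of $\sum_jd_j$ is $\Theta(N^{2-1/h})$.*

**Proof.** (i) Take $D$ large enough for (5.1). Each term in (5.2) is at most $\min\{d^h,2^b,N^{h-1}\}$, which gives the lower bound.

For the upper bound, let $C$ be a constant such that $2^{b(\varphi)}\le Ct^h$ in Theorem 4.4(i). Take
$$t=\max\Big\{1,\ \big\lfloor\min\{d/p^2,(2^b/C)^{1/h}\}\big\rfloor\Big\}.$$
The calls are admissible, by Remark 4.5 when $t=1$, and $t^h=\Omega(\min\{d^h,2^b\})$.

(ii) Theorem 4.4(ii) gives the upper bound. A minimum is at most a weighted geometric mean, so
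$$\min\{d_j^{\,h},N^{h-1}\}\le d_j\,N^{(h-1)^2/h}.$$
Hence (5.2) gives $\sum_jd_j\ge c_pN^{h-(h-1)^2/h}=c_pN^{2-1/h}$. $\square$

**Remark 5.3.** The bound $e_j\le2^{b_j}$ does not use (5.1). Thus convex scalarizing functions need $\Omega(N^h)$ calls in the worst case, however many parameters they have, even to generate half of $Y_N$. This includes the combined problem of [16] and all its special cases.

### 5.2 Every order type

We next show that the limitation is not confined to the sets built above. A finite set is *stable* if its points are pairwise incomparable. It is *in general position* if no two of its points agree in any coordinate. Two such sets have the same *order type* if some bijection between them preserves the order in each coordinate.

**Lemma 5.4.** *Suppose that a method generates the whole nondominated set with probability at least $1/2$ on each outcome set $Y^0\cup\{y\}$, $y\in A$. Assume that each $y\in A$ lies outside $Y^0$ and is nondominated in $Y^0\cup\{y\}$. If every possible call exposes at most $\kappa$ points of $A$, then the expected number of calls on $Y^0$ is at least $|A|/(2\kappa)$.*

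**Proof.** Fix a solver for $Y^0$. On $Y^0\cup\{y\}$, give the same answers to all calls that do not expose $y$. The two runs agree until $y$ is exposed, and $y$ cannot be returned earlier. Hence the run on $Y^0$ exposes $y$ with probability at least $1/2$. Summing over $A$ proves the lemma. $\square$

**Theorem 5.5.** *Let $p\ge2$, and let $Z\subset\mathbb Z^p$ be a finite, nonempty, stable set in general position. Suppose that a method uses a family of dimension at most $d$ and generates the whole nondominated set of every problem (2.1) with probability at least $1/2$. Then, on some problem whose nondominated set has the order type of $Z$, its expected number of calls is at least*
$$\frac{|\mathcal U(Z)|}{2\max\{|\mathcal U(Z_1)|:Z_1\subseteq Z,\ |Z_1|\le pd\}}=\Omega\left(\frac{|\mathcal U(Z)|}{d^h}\right).$$

**Proof.** Put $N=|Z|$, $\nu=|\mathcal U(Z)|$ and $D=NL$, where $L$ is large. If a point has rank $r$ in coordinate $k$, replace this coordinate by a uniform element of the window $\{(r-1)L+1,\dots,rL\}$. Make all choices independently. The resulting set $Z'$ has the order type of $Z$. Its local upper bounds correspond to those of $Z$, with corresponding blockers. Let
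$$Y^0=\{y\in G:z\le y\text{ for some }z\in Z'\}.$$

For $v\in\mathcal U(Z')$, define $y(v)=\min\{v-\mathbf 1,D\mathbf 1\}$. These $\nu$ points are distinct and lie outside $Y^0$. Each is nondominated when added to $Y^0$.

Define a product set $B_v$ as follows. If $v_k$ is finite and has rank $r$, the $k$-th factor is $\{(r-1)L,\dots,rL-1\}$. Otherwise it is $\{D\}$. The collection of these $\nu$ sets does not depend on the random choices, and $y(v)\in B_v$.

Suppose that $y\in B_v$ has $y_k\ge v_k$ for some $k$. The blocker $z$ of $v_k$ has $z_k\le y_k$. For $l\ne k$, either $y_l=D$, or $z_l$ lies in a lower window than $v_l$. In both cases $z_l\le y_l$, so $y\in Y^0$. Consequently, if $S\cap Y^0=\emptyset$ and $y(v)\in S$, then
$$v_k=1+\max\{y_k:y\in S\cap B_v\}\quad\text{whenever }v_k<\infty.\tag{5.4}$$

Fix $S$. For each $k$, the right side of (5.4) takes at most $\nu$ values, and these do not depend on the random choices. Call a pair $(z,k)$ with $z\in Z'$ *marked* if $z_k$ is one of these values. The $pN$ pairs are marked independently, each with probability at most $\nu/L$. Thus the probability that some sublevel set has more than $pd$ marked pairs is at most
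$$C(NL+1)^{pd}\left(\frac{pN\nu}{L}\right)^{pd+1},$$
where $C$ is the constant of Definition 2.4. This tends to zero as $L\to\infty$. Fix $Z'$ for which the event does not occur.

By (5.4), all blockers of the vectors $v$ for which one call exposes $y(v)$ lie in a set $Z_1\subseteq Z'$ of at most $pd$ points. All these vectors belong to $\mathcal U(Z_1)$. Lemma 5.4 and Theorem 2.2 complete the proof. $\square$

**Remark 5.6.** For such a set $Z$ we have $|Z|\le|\mathcal U(Z)|$. Indeed, for each $z\in Z$, the vector $z+(0,1,\dots,1)$ extends to a local upper bound with first coordinate $z_1$. Algorithm 4.1 with $t=1$ and $\gamma=0$ therefore solves at most $2|\mathcal U(Z)|$ hybrid problems. By Theorem 5.5, a scalarization of fixed dimension improves on this by at most a constant factor, in the worst case within each order type.

## 6 Problems with several copies of the feasible set

One might try to avoid these bounds by placing several feasible solutions in one subproblem. For example, the reference solution of the Benson problem could itself be a variable. The solver could then recover known points without receiving them as parameters.

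Accordingly, we now allow calls $\varphi:G^w\to\mathbb R\cup\{\infty\}$ that are minimized over $Y^w$. We need the coding lemma of Paturi, Pudlák and Zane. A variable is *critical* for a satisfying assignment of a formula if changing that variable alone falsifies the formula.

**Lemma 6.1** ([14]). *A conjunction of clauses in $\nu$ variables, each clause having at most $w$ literals, has at most $2^{\nu-\ell/w}$ satisfying assignments with at least $\ell$ critical variables.*

**Proof.** We recall the argument. Assign the variables in a random order. Use a fair coin unless some clause forces a value, given the earlier assignments. For a fixed satisfying assignment, each critical variable supplies the only true literal of some clause. It comes last in that clause with probability at least $1/w$. By Jensen's inequality, the assignment is produced with probability at least $2^{-\nu+\ell/w}$. These probabilities sum to at most one. $\square$

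**Theorem 6.2.** *Let $p\ge4$, $N\ge256h^2$ and $D=N$. Suppose that a method uses calls with $w$ copies of the feasible set, each specified by $B$ bits in some fixed encoding. Suppose also that it generates $Y_N$ with probability at least $1/2$ whenever $|Y_N|\le N$. Then, on some such problem, its expected number of calls is*
$$\Omega\left(\left(\frac{N}{w(B+w\log_2N)}\right)^h\right).$$

**Proof.** Put $n=\lfloor(N-1)/h\rfloor$, and define the blocks and the points $c(a)$ as in Theorem 5.1. For $\xi\in\{0,1\}^{h\times n}$, let $Y(\xi)$ consist of

- the guards with entries $(i,D-i)$ in block $k$ and zeros elsewhere, for all $(k,i)$ with $\xi_{ki}=0$;
- the points $c(a)$, $a\in\{1,\dots,n\}^h$, with $\xi_{k,a_k}=0$ for some $k$.

Call the remaining points $c(a)$, $a\in\{1,\dots,n\}^h$, cells. The nondominated points of $Y(\xi)$ are its guards. Adding one cell gives one more nondominated point, and at most $hn+1\le N$ in total.

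Fix $S\subseteq G^w$. Membership of a given point in $Y(\xi)$ is a disjunction, possibly empty, of conditions $\xi_{ki}=0$. Hence the statement
$$S\cap Y(\xi)^w=\emptyset$$
is a conjunction $F_S$ of clauses with at most $w$ literals.

The calls have at most $2^{B+1}|G|^w$ sublevel sets. Put $\ell=w(B+w\log_2|G|+3)$ and choose $\xi$ uniformly. By Lemma 6.1, the probability that $\xi$ satisfies one of the corresponding formulas $F_S$ with at least $\ell$ critical variables is at most $1/4$. By Chebyshev's inequality, the probability that some row of $\xi$ has fewer than $n/4$ or more than $3n/4$ ones is at most $4h/n<1/2$. Fix $\xi$ for which neither event occurs, and put $Y^0=Y(\xi)$. Then $Y^0\neq\emptyset$, and there are at least $(n/4)^h$ cells.

For a call $\varphi$, let $S$ be the set of tuples whose value is below the minimum over $(Y^0)^w$. Then $\xi$ satisfies $F_S$. Say that the call exposes a cell $c(a)$ if $S$ meets $(Y^0\cup\{c(a)\})^w$.

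Suppose that $c(a)$ is exposed. Changing any one of the variables $\xi_{k,a_k}$ to zero gives an outcome set containing $Y^0\cup\{c(a)\}$, and so falsifies $F_S$. All these $h$ variables are therefore critical. It follows that a call exposes at most $\ell^h$ cells.

The proof of Lemma 5.4 applies with this notion of exposure. It gives at least $(n/4)^h/(2\ell^h)$ calls in expectation. $\square$

**Remark 6.3.** The decision vectors of these problems can be written with $O(\log N)$ bits. If $B$ and $w$ are polynomial in that length, the lower bound is $N^{h-o(1)}$. We do not claim that its dependence on $w$ is optimal.

## 7 Conclusion

For a fixed number $p\ge4$ of integer-valued objectives, we have determined how the worst-case number of scalarized problems depends on their parameters and auxiliary integer variables. A fixed number of extra parameters saves at most a constant factor. Using $d$ parameters can save a factor of order $d^h$, until the number of calls becomes linear in $N$, and about $h\log_2d$ integer variables are needed for this saving. The slack problem of [16], extended by cuts, attains these orders. Table 2 collects the results.

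*Table 2: Summary of the results, with $h=\lfloor p/2\rfloor\ge2$.*

| Scalarized problems | Quantity | Worst-case bound | Reference |
|---|---|---|---|
| SOP (3.1) with $p(t-1)$ cuts | Calls | $N+O((1+N/t)^h)$ | Theorem 4.4 |
| Dimension $d\ge p^2$, $b$ integer variables | Calls | $\Theta(N+N^h/\min\{d^h,2^b\})$ | Theorem 5.2(i) |
| Varying dimensions | Total dimension | $\Theta(N^{2-1/h})$ | Theorem 5.2(ii) |
| Convex functions | Calls | $\Theta(N^h)$ | Remarks 4.5, 5.3 |
| Dimension $d$, order type $Z$ in general position | Calls | $\Omega(\lvert\mathcal U(Z)\rvert/d^h)$ | Theorem 5.5 |
| $B$ bits, $w$ copies of $X$ | Calls | $\Omega\big((N/(w(B+w\log_2 N)))^h\big)$ | Theorem 6.2 |

These bounds count subproblems and their size, not solver time. The lower bounds do not apply to methods that exploit an explicit description of $X$ outside the solver. Which value of $t$ is best in practice remains a computational question.
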